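# FINITE-SAMPLE VALID AND ASYMPTOTICALLY EFFICIENT CONFIDENCE INTERVALS FROM A WEIGHTED PROFILE LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

Confidence limits for a real parameter of a dominated semiparametric model are constructed from two weighted profile likelihoods. For independent observations they have at least nominal coverage at every sample size and every parameter value, with no regularity condition on the model. We show that this guarantee need not cost any first-order efficiency. Suppose that the data are i.i.d. and that the efficient score at the true distribution is bounded and satisfies a quadratic no-bias condition. Suppose also that the complexity of the model and the risk of a pilot density estimator correspond to a rate $n^{-r}$ with $1/4<r<1/2$. If a tuning constant is large enough, the length of the interval exceeds the efficient length by a relative amount of at most $O_P(n^{1/2-2r})$. This is the order of accuracy obtained by Cheng and Kosorok for the profile sampler. No least favorable submodel or estimator of the efficient score has to be supplied. For $r\le 1/4$, any order of length larger than $n^{-2r}$ is attainable. Lower bounds show that these orders cannot be improved uniformly over models. The conditions are verified for the Cox model and the partly linear normal model with current status data, without smoothness of the least favorable direction.

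**1. Introduction.** Consider a model $\{p_{\theta,\eta}:\theta\in\Theta,\ \eta\in\mathcal H\}$, in which $\theta$ is a real parameter of interest and $\eta$ is a nuisance parameter of arbitrary dimension. The profile likelihood, obtained by maximizing over $\eta$, offers inference about $\theta$ without the derivation of an efficient score. Murphy and van der Vaart [22] gave conditions under which it behaves to first order like a parametric likelihood. Lee, Kosorok and Fine [19] combined it with a prior on $\theta$ to obtain the profile sampler.

The accuracy of the profile sampler was studied by Cheng and Kosorok [6, 7]. When $\eta$ is estimated at rate $n^{-r}$ with $r>1/4$, their error bounds are of order
$$M_n(r)=n^{-1/2}+n^{1/2-2r}.$$
The result they single out, Theorem 4 of [7], places a credible limit within $O_P(n^{-1/2}M_n(r))$ of an exact frequentist limit. The exact limit constructed in the proof involves the true parameter and the true efficient score. It is therefore a benchmark at one distribution and cannot be computed from the data. This leaves two questions. Is there a statistic whose coverage is guaranteed over the whole model and which is as accurate as this benchmark? And what can the profile likelihood deliver when $r\le1/4$?

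General methods have so far offered either a guarantee or efficiency. Universal inference [26] compares the profile likelihood with a likelihood evaluated out of sample, and is valid for every $n$. It is inefficient even for a normal mean [9]. With an infinite-dimensional nuisance parameter it must also absorb an overfit that is typically of order $n^{1-2r}$, so one expects a diameter of order $n^{-r}$. Automatic debiasing methods [5, 11, 24] are efficient, but their coverage is asymptotic and rests on rate conditions. Finite-sample procedures with optimality properties are known for linear functionals over convex sets in Gaussian models [1, 8] and in certain other special observation schemes [17].

The purpose of this paper is to obtain both properties from one general procedure. We change the profile likelihood by giving each observation a bounded positive weight. The results are as follows.

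1. For independent observations from any dominated model, the resulting limits have at least nominal coverage for every $n$ (Theorem 1 and Corollary 1).

2. Suppose the data are i.i.d., the efficient score is bounded, and a quadratic no-bias condition holds at the true distribution. With weights chosen by a convex program and a large enough tuning constant, the length is at most $1+O_P(M_n(r))$ times the efficient length when $1/4<r<1/2$. For $r\le1/4$, suitable tuning gives any order of length larger than $n^{-2r}$. Both statements follow from a nonasymptotic oracle inequality (Theorems 2 and 3).

3. Under two further differentiability conditions and for $r>1/4$, the limits agree with the efficient Wald limits to first order. They agree to order $n^{-1/2}M_n(r)$ if the weights estimate the efficient score at rate $n^{-r}$ (Theorem 4).

4. There are models in which no valid confidence limit avoids a loss of these orders (Theorem 5).

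To our knowledge, finite-sample validity and semiparametric efficiency have not previously been obtained together in a general class of models.

Several ingredients have precedents. The comparison with a nonanticipating likelihood is from universal inference [26]. Maximizing over the nuisance values that fit the data is the idea of Berger and Boos [3], and our statistic may be read as a penalized form of it. Weighted log-likelihoods with a correction for mass appear in local density estimation [13], and sequentially standardized estimating functions appear in [21]. Our program for the weights follows the minimax linear methods of [8, 12, 15]. In particular, Hirshberg and Wager [12] proved asymptotic efficiency over Donsker classes for linear functionals of a regression function, without smoothness of the representer. The lower bound uses the standard mixture method; related bounds for estimation are in [2, 16]. The main new step is Theorem 1. It shows that a weighted likelihood ratio compensates for both the unknown mean and the unknown variance of an arbitrary bounded score statistic, so that a normal critical value applies uniformly.

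Section 2 defines the procedure and presents the examples and assumptions. Section 3 treats validity, and Section 4 gives the main results on length and optimality. The examples are completed in Section 5. Section 6 lists open questions, and the Appendix contains the proofs.

**2. Background and assumptions.** The observations are $X_i=(Z_i,Y_i)$, $i=1,\ldots,n$. Given the covariates $Z_1,\ldots,Z_n$, the responses $Y_i$ are independent with densities $p_{\theta,\eta}(\cdot\mid Z_i)$ relative to a measure $\mu$. Covariates may be absent, and their distribution is not modeled. Euclidean parameters other than $\theta\in\Theta\subset\mathbb R$ are included in $\eta$.

We write $p$ for a member of the model, $\theta(p)$ for its value of $\theta$, and $p_0=p_{\theta_0,\eta_0}$ for the truth. Put $p_i=p(\cdot\mid Z_i)$. Integration against $p_i$, $p_{0,i}$ or another density $q_i$ is denoted by $P_i$, $P_{0,i}$ or $Q_i$. The squared Hellinger distance is $H^2(a,b)=\int(\sqrt a-\sqrt b)^2d\mu$. The standard normal distribution function is $\Phi$, and $z_a=\Phi^{-1}(a)$. All suprema and selections are assumed measurable.

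2.1. *The weighted profile likelihood.* Let $K=\lfloor\log_2n\rfloor+1$ and $m_k=\lfloor2^{k-K}n\rfloor$, so that $m_0=0$ and $m_K=n$. The $k$th block is $I_k=\{m_{k-1}+1,\ldots,m_k\}$. Its size $n_k$ satisfies $m_{k-1}\le n_k\le m_{k-1}+1$, and $n_K\ge n/2$. An average over $i\in I_k$ is written $\langle\cdot\rangle_k$. Let $\mathcal F_k$ be generated by all the covariates and by $Y_1,\ldots,Y_{m_k}$.

Fix $A\ge4$. For $i\in I_k$, choose a *pilot density* $q_i$ and a function $g_i$ of the response. Both must be $\mathcal F_{k-1}$-measurable and satisfy
$$|g_i|\le A/2,\qquad Q_ig_i=0,\qquad \langle Q_ig_i^2\rangle_k=1.\tag{1}$$
The pilot need not belong to the model. We append to each response an independent fair sign $\xi_i$, on which no density depends. Then (1) can always be met.

With weights $w_i^\pm=A\pm g_i$, define
$$\log pl_n^\pm(\theta)=\sup_{\eta\in\mathcal H}\sum_{i=1}^n w_i^\pm(Y_i)\log p_{\theta,\eta}(Y_i\mid Z_i)\tag{2}$$
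and
$$T_n^\pm(\theta)=\pm\sum_{i=1}^n g_i(Y_i)-\Big\{\log pl_n^\pm(\theta)-\sum_{i=1}^n w_i^\pm(Y_i)\log q_i(Y_i)\Big\}.\tag{3}$$
We set $T_n^\pm=-\infty$ if some $q_i(Y_i)=0$. Thus $T_n^\pm$ is a score statistic, reduced by the gap between an in-sample and an out-of-sample weighted log-likelihood.

2.2. *Examples.* We use the two examples of [7] whose nuisance parameters converge more slowly than $n^{-1/2}$. In both, the response is a current status indicator $\delta$ observed at an examination time $C$. The covariate $W\in\mathbb R^d$ is bounded, the coefficient $\beta$ lies in a compact rectangle, and $\theta=\beta_1$.

2.2.1. *Example 1. The Cox model with current status data.* Here
$$\Pr(\delta=1\mid C,W)=1-\exp\{-e^{\beta^TW}\Lambda(C)\},$$
where $\Lambda$ is nondecreasing with values in $[0,M]$. For the results on length we assume that $\Lambda_0(C)\ge1/M$ almost surely and that $E\operatorname{Var}(W\mid C)$ is positive definite.

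2.2.2. *Example 2. The partly linear normal model with current status data.* Here
$$\Pr(\delta=1\mid C,W,V)=\Phi\{C-\beta^TW-\psi(V)\},$$
where $C$ is bounded, $V\in[0,1]$ and $\|\psi\|_\infty+\|\psi''\|_{L_2[0,1]}\le M$. For the results on length we assume that $E\operatorname{Var}(W\mid V)$ is positive definite.

2.3. *Assumptions.* Section 3 needs no further assumptions. Elsewhere the $X_i$ are i.i.d. with law $P_0$ and empirical measure $\mathbb P_n$. We write $P$ for the law with the true covariate distribution and conditional density $p$. Define
$$f_p=2\big(\sqrt{p/p_0}-1\big),\qquad h^2(p)=EH^2(p_1,p_{0,1}).$$
The results on length use the following condition.

E1. There is a bounded function $\tilde\ell_0$ with $E\{\tilde\ell_0(X)\mid Z\}=0$ and $\tilde I_0=P_0\tilde\ell_0^2>0$ such that, uniformly over the model,
$$|P\tilde\ell_0-\tilde I_0\{\theta(p)-\theta_0\}|\lesssim h^2(p).\tag{4}$$

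This is a no-bias condition for the single function $\tilde\ell_0$. In contrast to [7, 22], no submodel through an estimated nuisance parameter is required. The next two conditions identify $\tilde\ell_0$ as the efficient score. They are needed only to locate the endpoints of the interval.

E2. The point $\theta_0$ is interior to $\Theta$, and $|\log(p_{\theta_0+t,\eta_0}/p_0)-t\dot\ell_0|\le t^2F$ for small $t$. Here $P_0F<\infty$, $P_0\dot\ell_0=0$, $P_0\dot\ell_0^2<\infty$ and $P_0\tilde\ell_0\dot\ell_0=\tilde I_0$.

E3. The function $\tilde\ell_0$ is an $L_2(P_0)$ limit of scores of paths $t\mapsto p^{(t)}$ in the model that are differentiable in quadratic mean at $p^{(0)}=p_0$ and have $\theta(p^{(t)})=\theta_0+t$.

2.4. *Rates of convergence.* We measure the size of the model by an offset Rademacher complexity [20]. With independent fair signs $e_i$, put
$$\mathcal R(m)=E\sup_p\Big\{\frac1m\sum_{i=1}^m e_if_p(X_i)-\frac{h^2(p)}{32}\Big\}.\tag{5}$$
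Let $\hat q_m$ be a conditional density estimator based on $X_1,\ldots,X_m$, with Kullback–Leibler risk $\mathcal L(m)=EP_0\log(p_0/\hat q_m)$. In Sections 4 and 5 we take $q_i=\hat q_{m_{k-1}}(\cdot\mid Z_i)$ for $i\in I_k$. Our error bounds depend on
$$\rho_n=\frac1n\sum_{k=1}^K\{1+n_k\mathcal R(n_k)+n_k\mathcal L(m_{k-1})\}.\tag{6}$$

We say that *the rate is $r$*, where $0<r<1/2$, if $\rho_n\lesssim n^{-2r}$. Since the blocks grow geometrically, this holds when $\mathcal L(0)<\infty$ and $\mathcal R(m)+\mathcal L(m)\lesssim m^{-2r}$. Likewise, $\rho_n=o(n^{-1/2})$ when these quantities are finite and $o(m^{-1/2})$. The following lemma collects standard sufficient conditions.

LEMMA 1. *Suppose the class $\{f_p\}$ is uniformly bounded.*

(i) *If it is $P_0$-Donsker, then $\mathcal R(m)=o(m^{-1/2})$.*

(ii) *If its $L_2(P_0)$ bracketing entropy is $O(\epsilon^{-\nu})$ with $0<\nu<2$, then $\mathcal R(m)\lesssim m^{-2/(2+\nu)}$.*

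(iii) *If its entropy in the uniform norm is $O(\epsilon^{-\nu})$ with $\nu>2$, then $\mathcal R(m)\lesssim m^{-1/\nu}$.*

(iv) *Let $\hat q_m$ maximize the likelihood over a subset of the model that contains $p_0$ and on which $p_0/p$ is uniformly bounded. Then $\mathcal L(0)<\infty$ and $\mathcal L(m)\lesssim\mathcal R(m)$ for $m\ge1$.*

**3. Finite-sample validity.** The null distribution of (3) depends on $\eta_0$ and on the quality of the pilot. Its upper tail can nevertheless be bounded without reference to either. Put $\gamma_n=(K+7)A/\sqrt n$.

THEOREM 1. *For every dominated model, every $n$, every true parameter and every choice satisfying* (1), *the following hold conditionally on the covariates:*
$$\Pr\{T_n^\pm(\theta_0)>\sqrt{2nt}+3At\}\le e^{-t},\qquad t>0,\tag{7}$$
$$\Pr\{T_n^\pm(\theta_0)>x\sqrt n+A\log n\}\le1-\Phi(x)+\gamma_n,\qquad x\in\mathbb R.\tag{8}$$

Fix $\alpha\in(0,1/2)$, and let
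$$c_n=\min\Big\{\sqrt{2n\log(1/\alpha)}+3A\log(1/\alpha),\ \ \sqrt n\,z_{1-\alpha+\gamma_n}+A\log n\Big\},\tag{9}$$
where the second entry is omitted if $\gamma_n\ge\alpha$. Our confidence limits are
$$\underline\theta_n=\inf\{\theta\in\Theta:T_n^+(\theta)\le c_n\},\qquad \overline\theta_n=\sup\{\theta\in\Theta:T_n^-(\theta)\le c_n\}.\tag{10}$$

COROLLARY 1. *In the setting of Theorem 1, $\Pr(\underline\theta_n>\theta_0)\le\alpha$ and $\Pr(\overline\theta_n<\theta_0)\le\alpha$. Hence $[\underline\theta_n,\overline\theta_n]$ has coverage at least $1-2\alpha$.*

REMARK 1. The mechanism is the following. At the true density, the term $g_i\log(q_i/p_{0,i})$ in (3) removes the unknown mean of $g_i$ to first order. The term $A\log(q_i/p_{0,i})$ has a negative drift, which pays for the remaining error in the mean and for the error in the variance. A poor pilot can therefore lengthen the interval but cannot invalidate it. Validity also survives if (2) is replaced by any upper bound.

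REMARK 2. The constants are not optimized, and the second entry of (9) is the smaller only for very large $n$. At $\alpha=0.025$, the leading term of the first entry is about $1.39$ times $\sqrt n z_{1-\alpha}$. If one simply uses $\sqrt n z_{1-\alpha}$ as the critical value, (8) bounds the undercoverage by $O(An^{-1/2}\log n)$. This bound is uniform over all models and does not involve $r$.

**4. Main results and implications.** We now choose the weights. A good $g_i$ has a mean that increases steeply with $\theta$ and is insensitive to $\eta$ near the pilot. Write $h_k^2(p,q)=\langle H^2(p_i,q_i)\rangle_k$. For a proposed slope $s$, define the *imbalance* of $g=(g_i)_{i\in I_k}$ by
$$b_k(g,s)=\sup_{p,p'}\Big[\langle(P_i-P_i')g_i\rangle_k-s\{\theta(p)-\theta(p')\}-\frac A8\{h_k^2(p,q)+h_k^2(p',q)\}\Big]_+.\tag{11}$$
Given $\kappa\ge1$, solve the following convex program to within $1/n$:
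$$\text{maximize } s-\kappa b_k(g,s)\quad\text{subject to}\quad 0\le s\le A,\ \ |g_i|\le A/4,\ \ Q_ig_i=0,\ \ \langle Q_ig_i^2\rangle_k\le1.\tag{12}$$
The functions in (12) do not involve the signs $\xi_i$. Add $\{1-\langle Q_ig_i^2\rangle_k\}^{1/2}\xi_i$ to the solution $g_i$. This gives (1) and leaves (11) unchanged. We call the result the *automatic weights*. They depend on the model only through its densities.

The first main result compares these weights with an arbitrary bounded estimating function $\varphi$, which may be designed with knowledge of $P_0$.

THEOREM 2. *Let $E\{\varphi(X)\mid Z\}=0$, $P_0\varphi^2=1$ and $|\varphi|\le B$. Suppose that $0<s_0\le B$ and $\omega\ge0$ satisfy*
$$|P\varphi-s_0\{\theta(p)-\theta_0\}|\le\omega+Bh^2(p)\quad\text{for every }p.\tag{13}$$
*Use the automatic weights with $A\ge160B$. For every $n$ there are nonnegative random variables $G$ and $\Delta$ with*
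$$EG\lesssim A\rho_n,\qquad E\Delta\lesssim s_0B\rho_n^{1/2}+\kappa(\omega+B\rho_n),\tag{14}$$
*where the implied constants are universal, such that on $\{\Delta<s_0\}$*
$$\overline\theta_n-\underline\theta_n\le2\max\Big\{\frac{c_n/n+G}{s_0-\Delta},\ \frac1\kappa\Big\}.\tag{15}$$

Under E1, condition (13) holds with $\varphi=\tilde\ell_0/\tilde I_0^{1/2}$, $s_0=\tilde I_0^{1/2}$, $\omega=0$ and some $B$. Fix such a $B$ and put $A_0=\max(160B,s_0/z_{1-\alpha})$. We allow $A$ to depend on $n$ and consider the tuning
$$\kappa=A\sqrt n,\qquad A_0\le A=o(n^{1/4}),\qquad A\rho_n=o(n^{-1/2}).\tag{16}$$
Any fixed $A\ge A_0$ qualifies when $\rho_n=o(n^{-1/2})$. When $r>1/4$, the choice $A=4\vee\log n$ qualifies for large $n$ and uses neither $A_0$ nor $r$.

THEOREM 3. *Assume* E1 *and use the automatic weights.*

(i) *Under* (16),
$$\overline\theta_n-\underline\theta_n\le\frac{2z_{1-\alpha}}{(n\tilde I_0)^{1/2}}+O_P(A\rho_n).\tag{17}$$
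*Moreover, for fixed $x_2>x_1\ge1/A_0$,*
$$\int_{x_1}^{x_2}\Pr\Big(\underline\theta_n\le\theta_0-\frac x{\sqrt n}\Big)dx\le\int_{x_1}^{x_2}\Phi\big(z_{1-\alpha}-x\tilde I_0^{1/2}\big)dx+O(A\sqrt n\rho_n),\tag{18}$$
*and symmetrically for $\overline\theta_n$.*

(ii) *If $A\ge A_0$ is fixed, $\kappa\rho_n\to0$ and $\kappa=o(\sqrt n)$, then $\Pr(\overline\theta_n-\underline\theta_n\le2/\kappa)\to1$.*

REMARK 3. Let $A$ be fixed and $1/4<r<1/2$. The relative excess length in (17) is then $O_P(M_n(r))$, and the excess in (18) is $O(M_n(r))$. First-order efficiency needs less. By Lemma 1, it follows from E1 whenever the ratios $p/p_0$ are bounded away from zero and infinity and $\{f_p\}$ is Donsker. For $r\le1/4$, part (ii) gives any order of length larger than $n^{-2r}$, with $\kappa$ chosen accordingly. The rate $n^{-r}$ is squared because the overfit is set against a statistic that grows linearly in $|\theta-\theta_0|$, whereas an unweighted log-likelihood ratio grows quadratically.

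The second main result locates the endpoints.

THEOREM 4. *Assume* E1–E3 *and* (16). *Define $r_n^-$ and $r_n^+$ by*
$$\underline\theta_n=\theta_0+\frac{\mathbb P_n\tilde\ell_0}{\tilde I_0}-\frac{z_{1-\alpha}}{(n\tilde I_0)^{1/2}}+r_n^-,\qquad \overline\theta_n=\theta_0+\frac{\mathbb P_n\tilde\ell_0}{\tilde I_0}+\frac{z_{1-\alpha}}{(n\tilde I_0)^{1/2}}+r_n^+.\tag{19}$$

(i) *With the automatic weights, $r_n^\pm=o_P(n^{-1/2})$.*

(ii) *With any weights that satisfy* (1), *$|g_i|\le B$ and $E\sum_iP_{0,i}(g_i-\tilde\ell_0/\tilde I_0^{1/2})^2\lesssim n\rho_n$, we have $r_n^\pm=O_P(A\rho_n)$.*

REMARK 4. In either case the midpoint of the interval is an efficient estimator. Suppose also that the conclusions (14) and (21) of [7] hold for $\theta$. The $\alpha$ and $1-\alpha$ quantiles of the profile sampler then satisfy our (19) with remainder $O_P(n^{-1/2}M_n(r))$. For fixed $A$ and $1/4<r<1/2$, part (ii) therefore gives the comparison in Theorem 4 of [7] with a statistic in place of the benchmark. Its coverage is at least nominal throughout the model.

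The last result shows that the loss of order $n^{-2r}$ cannot be removed in general.

THEOREM 5. *For each $r\in(0,1/2)$ there are a model, a point $p_0$ and a constant $c>0$ with the following properties. Conditions* E1–E3 *hold with $\tilde I_0=1$, and the rate is $r$ with the maximum likelihood pilot. Every lower limit $L_n$, possibly randomized, with coverage at least $1-\alpha$ throughout the model satisfies*
$$\Pr\Big(L_n\le\theta_0-\frac y{\sqrt n}-cn^{-2r}\Big)\ge\Phi(z_{1-\alpha}-y)-O(n^{-1/2})\tag{20}$$
*at $p_0$, uniformly for $y$ in bounded subsets of $[0,\infty)$. For $r\ge1/4$ the model is fixed. For $r<1/4$ it depends on $n$, but the constants in* E1 *and in the rate do not.*

REMARK 5. For $1/4<r<1/2$, inequality (20) forces every valid limit to have an excess in (18) of at least a positive multiple of $M_n(r)$. For $r\le1/4$, taking $y=0$ shows that it falls short of $\theta_0$ by at least $cn^{-2r}$ with probability at least $1-\alpha-o(1)$. These are worst-case statements over models. A model with more structure may admit better limits.

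**5. Examples.** Corollary 1 applies to both examples as they stand. To study length, write $\pi=\Pr(\delta=1\mid Z)=\Psi(\beta,\psi(V),Z)$, with $V=C$ and $\psi=\Lambda$ in Example 1. Let $\dot\Psi$ be the derivative in the second argument at the truth. The gradient in $\beta$ is then $a\dot\Psi$, where $a=W\Lambda_0(C)$ in Example 1 and $a=W$ in Example 2. Put
$$v=\frac{\dot\Psi^2}{\pi_0(1-\pi_0)},\qquad \tilde a=a-\frac{E(av\mid V)}{E(v\mid V)},\qquad \ell^*=\frac{\tilde a\,\dot\Psi\,(\delta-\pi_0)}{\pi_0(1-\pi_0)},\qquad I^*=E(\tilde a\tilde a^Tv).$$
Finally, set $\tilde I_0=1/(I^{*-1})_{11}$ and $\tilde\ell_0=\tilde I_0\,(I^{*-1}\ell^*)_1$.

5.1. *The Cox model with current status data.* As pilot we take the maximum likelihood estimator with $\Lambda$ restricted to $[1/M,M]$.

LEMMA 2. *In Example 1,* E1 *holds and the rate is $1/3$. Conditions* E2 *and* E3 *also hold if $\beta_0$ is interior, $\Lambda_0$ is strictly increasing on the support of $C$, and $\Lambda_0(C)<M$ almost surely.*

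For fixed $A\ge A_0$, the interval thus has length at most $2z_{1-\alpha}(n\tilde I_0)^{-1/2}+O_P(n^{-2/3})$. The asymptotic theory in [7, 14, 22] assumes a density for the examination time and a differentiable least favorable direction. Neither is needed here, and $\Lambda_0$ may be discontinuous.

5.2. *The partly linear normal model with current status data.* As pilot we take the maximum likelihood estimator.

LEMMA 3. *In Example 2,* E1 *holds and the rate is $2/5$. Conditions* E2 *and* E3 *also hold if $\beta_0$ is interior and the constraint on $\psi_0$ is strict. If instead $V\in[0,1]^l$ and $\psi$ ranges over a closed Hölder ball of smoothness $\tau<l/2$, then* E1 *holds and the rate is $\tau/(2l)$.*

In the Sobolev case the excess length is $O_P(n^{-4/5})$. The Hölder case has $r<1/4$ and is covered by Theorem 3(ii).

**6. Future work.** We have treated one real parameter at a time. Efficient ellipsoids would require a multivariate version of (8). Unbounded efficient scores can be approached by truncation through the term $\omega$ in Theorem 2, but we have not determined the weakest tail condition. Likelihoods that use point masses in place of a common dominating measure, as in the Cox model with right-censored data, are not covered. For practical use, the main tasks are to sharpen (9), to choose $A$ from the data, and to solve (12) quickly in particular models. An inexact solution of (12) affects only the length, provided that (1) holds.

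## APPENDIX

For any member $p$ of the model, put
$$T^\pm(p)=\sum_i\Big\{\pm g_i(Y_i)+w_i^\pm(Y_i)\log\frac{q_i}{p_i}(Y_i)\Big\},$$
so that $T_n^\pm(\theta)=\inf_\eta T^\pm(p_{\theta,\eta})$. Define
$$S_k=\sum_{i\in I_k}\{g_i(Y_i)-P_{0,i}g_i\},\qquad D_k=\sum_{i\in I_k}H^2(p_{0,i},q_i),$$
and let $S=\sum_kS_k$ and $D=\sum_kD_k$. Then $T^\pm(p_0)=\pm S+U^\pm$, where
$$U^\pm=\sum_i\Big\{\pm P_{0,i}g_i+w_i^\pm(Y_i)\log\frac{q_i}{p_{0,i}}(Y_i)\Big\}.$$
Replacing $g_i$ by $-g_i$ exchanges the signs, so we usually treat the upper sign only. Throughout, $\zeta$ is an independent standard normal variable. Two lemmas precede the proof of Theorem 1.

LEMMA A.1. *We have $E[\exp\{U^\pm/(2A)+D/4\}\mid\mathcal F_0]\le1$.*

PROOF. For $a,b\ge0$ and $0<u<1$, the refined Young inequality [18] states that
$$a^ub^{1-u}\le ua+(1-u)b-\min(u,1-u)(\sqrt a-\sqrt b)^2.$$
For $u\le1/2$ this is the arithmetic–geometric mean inequality applied to $(\sqrt{ab})^{2u}b^{1-2u}$, and the other case is symmetric.

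Take $u=w_i^+(y)/(2A)\in[1/4,3/4]$ and integrate over $y$. Since $Q_ig_i=0$,
$$P_{0,i}\Big(\frac{q_i}{p_{0,i}}\Big)^u\le1-\frac{P_{0,i}g_i}{2A}-\frac{H^2(p_{0,i},q_i)}4.$$
Now use $1+x\le e^x$, multiply within each block, and condition successively on the blocks. $\square$

LEMMA A.2. *Let $\tilde S_k=\pm S_k-AD_k/2$. Conditionally on $\mathcal F_{k-1}$:*

(i) *$\log Ee^{\lambda\tilde S_k}\le\lambda^2n_k/\{2(1-\lambda A)\}$ for $0<\lambda<1/A$;*

(ii) *$E\chi(\tilde S_k)\le E\chi(\sqrt{n_k}\,\zeta)+3A/2$ for every nondecreasing 1-Lipschitz function $\chi$;*

(iii) *$\Pr(\tilde S_k>t\sqrt{n_k})\le1-\Phi(t)+5A/\sqrt{n_k}$ for every real $t$.*

PROOF. The summands of $S_k$ are conditionally independent, centered and bounded by $A$. Let $\sigma^2$ be the conditional variance of $S_k$. The standard deviation of $g_i$ under a density $a$ is $\min_c\|(g_i-c)\sqrt a\|_{L_2(\mu)}$. The triangle inequality, used with $c=0$ and with $c=P_{0,i}g_i$, gives
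$$\sqrt{n_k}-A\sqrt{D_k}\le\sigma\le\sqrt{n_k}+A\sqrt{D_k}/2.\tag{21}$$
Consequently, for all real $u$,
$$\sigma u-AD_k/2\le\sqrt{n_k}\,u+Au^2/2.\tag{22}$$

(i) Bernstein's inequality, (21) and the Cauchy–Schwarz inequality give
$$\log Ee^{\lambda S_k}\le\frac{\lambda^2\sigma^2}{2(1-\lambda A/3)}\le\frac{\lambda^2}2\Big\{\frac{n_k}{1-7\lambda A/12}+\frac{A^2D_k/4}{\lambda A/4}\Big\}.$$
The last term contributes exactly $\lambda AD_k/2$.

(ii) By [10], the $L_1$ Wasserstein distance between $S_k$ and $\sigma\zeta$ is at most the sum of the third absolute moments divided by $\sigma^2$. This is at most $A$. Now apply (22) with $u=\zeta$.

(iii) Put $\nu=\sqrt{n_k}/A$. Since $\Phi(-x)\le0.31/x$ for $x>0$, the claim is trivial when $t\le-\nu/16$. Assume that $t>-\nu/16$.

If $\sigma<\sqrt{n_k}/2$, then (21) gives $AD_k/2>\sqrt{n_k}\,\nu/8$. Since $E(S_k)_+\le\sigma/2$, the probability is at most $\Pr(S_k>\sqrt{n_k}\,\nu/16)\le4/\nu$.

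Otherwise let $u=(t\sqrt{n_k}+AD_k/2)/\sigma$, so that $u>-\nu/8$. The Berry–Esseen inequality with constant $0.56$ [23] bounds the probability by $1-\Phi(u)+1.12/\nu$. By (22), $t\le u+u^2/(2\nu)$. Every point between $u$ and $u+u^2/(2\nu)$ has modulus at least $|u|/2$. Hence
$$\Phi(t)-\Phi(u)\le\frac{u^2\Phi'(u/2)}{2\nu}\le\frac{0.6}\nu.\qquad\square$$

PROOF OF THEOREM 1. We work conditionally on $\mathcal F_0$. Put $\tilde U=U^++AD/2$. Then
$$T_n^+(\theta_0)\le T^+(p_0)=\sum_k\tilde S_k+\tilde U.$$
For $0<\lambda<1/(3A)$, let $\lambda'=\lambda/(1-2A\lambda)$. Hölder's inequality, Lemma A.1 and Lemma A.2(i) give
$$\log Ee^{\lambda T^+(p_0)}\le(1-2A\lambda)\frac{\lambda'^2n}{2(1-\lambda'A)}=\frac{\lambda^2n}{2(1-3A\lambda)}.$$
This implies (7); see Section 2.4 of [4].

For (8), Lemma A.1 gives $\Pr(\tilde U>A\log n)\le n^{-1/2}$. Lemma A.2(iii), applied to the last block, gives
$$\Pr\Big(\sum_{k\le K}\tilde S_k>x\sqrt n\Big)\le E\Phi\Big(\frac{\sum_{k<K}\tilde S_k-x\sqrt n}{\sqrt{n_K}}\Big)+\frac{5\sqrt2A}{\sqrt n}.$$
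Now replace $\tilde S_{K-1},\ldots,\tilde S_1$, in this order, by independent $N(0,n_k)$ variables. At each step the function being averaged is nondecreasing, with Lipschitz constant at most $(2\pi n_K)^{-1/2}\le(\pi n)^{-1/2}$. By Lemma A.2(ii), each step costs at most $0.85A/\sqrt n$. The final expectation is $1-\Phi(x)$, and the errors add up to at most $\gamma_n$. $\square$

PROOF OF THEOREM 2. We may assume that $\rho_n<\infty$. For bounded $u$ we have the identity
$$(P_i-P_{0,i})u=P_{0,i}(uf_p)+\int u\big(\sqrt{p_i}-\sqrt{p_{0,i}}\big)^2d\mu.\tag{23}$$
In particular, $P_{0,i}f_p=-H^2(p_i,p_{0,i})$. Write $d_k=D_k/n_k$, and note that $Ed_k\le\mathcal L(m_{k-1})$.

*Step 1: empirical processes.* Let $u_i$, $i\in I_k$, be $\mathcal F_{k-1}$-measurable functions, and let $u$ be a fixed function, all bounded by one. Consider
$$\sup_p\{\langle u_i(Y_i)f_p(X_i)-P_{0,i}(u_if_p)\rangle_k-h^2(p)/16\},$$
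$$\sup_p\{\langle P_{0,i}(uf_p)\rangle_k-P_0(uf_p)-h^2(p)/16\}.$$
Both are nonnegative, because $f_{p_0}=0$. We claim that each has expectation at most $2\mathcal R(n_k)$.

Symmetrization conditional on $\mathcal F_{k-1}$ bounds the first expectation by
$$2E\sup_p\{\langle e_iu_i(Y_i)f_p(X_i)\rangle_k-h^2(p)/32\}.$$
The average over the signs $e_i$ is convex and even in each multiplier $u_i(Y_i)$. It does not decrease when these multipliers are replaced by one, which proves the claim for the first supremum. For the second, use Jensen's inequality to replace $P_{0,i}(uf_p)$ by $(uf_p)(X_i)$, and then argue in the same way unconditionally.

Let $R_k$ be the sum of the five suprema obtained from $u_i=w_i^\pm/(2A)$, $u=1$ and $u=\pm\varphi/B$. Then $ER_k\le10\mathcal R(n_k)$. The choice $u=1$ gives
$$h^2(p)\le2h_k^2(p,p_0)+2R_k\quad\text{for every }p.\tag{24}$$

*Step 2: a lower bound for the statistics.* This step applies to any weights satisfying (1) and any slopes $s_k$. Write $b_k=b_k(g,s_k)$. Use the pairs $(p,p_0)$ and $(p_0,p)$ in (11), together with $h_k^2(p,q)\le2h_k^2(p,p_0)+2d_k$. This gives
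$$|\langle(P_i-P_{0,i})g_i\rangle_k-s_k\{\theta(p)-\theta_0\}|\le b_k+\frac A4h_k^2(p,p_0)+Ad_k.\tag{25}$$
Since $\log(p/p_0)\le f_p$ and $w_i^\pm\ge A/2$, Step 1 and (23)–(25) yield
$$\begin{aligned}
\Big\langle w_i^\pm(Y_i)\log\frac p{p_0}(X_i)\Big\rangle_k
&\le\pm\langle(P_i-P_{0,i})g_i\rangle_k-\frac A2h_k^2(p,p_0)+2A\Big\{\frac{h^2(p)}{16}+R_k\Big\}\\
&\le\pm s_k\{\theta(p)-\theta_0\}+b_k+Ad_k+3AR_k.
\end{aligned}$$
Let $\bar s=\sum_kn_ks_k/n$ and $\bar b=\sum_kn_kb_k/n$, and put
$$G=\frac1n\Big(|U^+|+|U^-|+AD+3A\sum_kn_kR_k\Big).$$
Summing over the blocks and taking the infimum over $\eta$, we obtain
$$n^{-1}T_n^\pm(\theta)\ge\pm\{S/n-\bar s(\theta-\theta_0)\}-\bar b-G\quad\text{for every }\theta.\tag{26}$$

Lemma A.1 gives $E(U^\pm)_+\le2A$. Also
$$-EU^\pm=E\sum_i\int w_i^\pm\Big\{p_{0,i}\log\frac{p_{0,i}}{q_i}-p_{0,i}+q_i\Big\}d\mu\le\frac{3A}2\sum_kn_k\mathcal L(m_{k-1}),$$
because the expression in braces is nonnegative. Hence $EG\lesssim A\rho_n$.

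*Step 3: a feasible point of the program.* By (13), (23) and Step 1,
$$\begin{aligned}
|\langle P_i\varphi\rangle_k-s_0\{\theta(p)-\theta_0\}|
&\le\omega+B\{3h^2(p)+h_k^2(p,p_0)+R_k\}\\
&\le\omega+7Bh_k^2(p,p_0)+7BR_k.
\end{aligned}\tag{27}$$
Put $t_k=\min(1,\langle Q_i\varphi^2\rangle_k^{-1/2})$ and $g_i^0=t_k\{\varphi(Z_i,\cdot)-Q_i\varphi\}$. The pair $(g^0,t_ks_0)$ is feasible in (12). Since $14B\le A/8$, (27) gives
$$b_k(g^0,t_ks_0)\le2\omega+28Bd_k+14BR_k.$$
The triangle inequality in $L_2(\mu)$ gives
$$1-t_k\le|\langle P_{0,i}\varphi^2\rangle_k-1|+B\sqrt{d_k}.$$
Therefore $E(1-t_k)\le B\{n_k^{-1/2}+\mathcal L(m_{k-1})^{1/2}\}$. Define
$$\Delta=\frac1n+\sum_k\frac{n_k}n\{s_0(1-t_k)+\kappa(2\omega+28Bd_k+14BR_k)\}.$$
Jensen's inequality gives the bound on $E\Delta$ in (14). The automatic weights and their slopes solve (12) to within $1/n$, so
$$\bar s\ge s_0-\Delta+\kappa\bar b.\tag{28}$$
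On $\{\Delta<s_0\}$, (26) and (28) imply that
$$\overline\theta_n-\underline\theta_n\le\frac{2(c_n/n+G+\bar b)}{s_0-\Delta+\kappa\bar b}.$$
The right side is at most the right side of (15). $\square$

PROOF OF THEOREM 3. Since $\rho_n\ge K/n$, condition (16) gives $\gamma_n\to0$. Together with (9) and (14), this gives
$$c_n/n=z_{1-\alpha}n^{-1/2}+O(A\rho_n),\qquad E\Delta=O(A\sqrt n\rho_n)=o(1).$$
Also $1/\kappa\le z_{1-\alpha}/(s_0\sqrt n)$. Thus (17) follows from (15).

For (18), let $x\in[x_1,x_2]$ and $\theta\le\theta_0-x/\sqrt n$. Then $\kappa(\theta_0-\theta)\ge1$, so (26) and (28) give
$$n^{-1}T_n^+(\theta)\ge S/n+(s_0-\Delta)(\theta_0-\theta)-G.$$
On $\{\Delta<s_0\}$, the event $\underline\theta_n<\theta_0-x/\sqrt n$ therefore implies
$$s_0x\le(c_n-S)/\sqrt n+\sqrt nG+x_2\Delta.$$

Let $\chi(u)$ be the Lebesgue measure of $\{x\in[x_1,x_2]:s_0x\le u\}$. This function is nondecreasing and Lipschitz. Since $\Pr(\Delta\ge s_0)\le E\Delta/s_0$, the left side of (18) is at most
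$$E\chi(z_{1-\alpha}-S/\sqrt n)+O(A\sqrt n\rho_n).$$
Write $-S=\sum_k(-S_k-AD_k/2)+AD/2$ and apply Lemma A.2(ii) to the blocks in reverse order. This replaces $-S/\sqrt n$ by $\zeta$ at a cost of order $A(K+ED)/\sqrt n\le A\sqrt n\rho_n$. Finally, $E\chi(z_{1-\alpha}+\zeta)$ is the integral on the right side of (18).

In case (ii), $\Delta=o_P(1)$ and $c_n/n+G=O_P(n^{-1/2}+\rho_n)=o_P(1/\kappa)$. The claim follows from (15). $\square$

PROOF OF THEOREM 4. Write $(u,u')_n=n^{-1}\sum_iP_{0,i}(u_iu_i')$, with associated norm $\|\cdot\|_n$. Call a term *negligible* if it is $o_P(n^{-1/2})$ in case (i) and $O_P(A\rho_n)$ in case (ii). In both cases $G$ is negligible. We first show that
$$\bar b,\qquad n^{-1/2}|\bar s-s_0|,\qquad n^{-1/2}\|g-\varphi\|_n\quad\text{are negligible.}\tag{29}$$

*Case* (i). By (28) and $\bar s\le A$, we have $\bar b=O_P(n^{-1/2})$. By (1),
$$|\|g\|_n-1|\le A(D/n)^{1/2}=o_P(1).$$
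Take a path from E3, with score $\dot\ell$, and let $p=p^{(t)}$ with $t=n^{-1/4}$. Averaging (25) over the blocks and using (23), we get
$$|(g,f_p)_n-\bar st|=O_P(n^{-1/2}+At^2+A\rho_n)=o_P(t).$$
Moreover, $E\|f_p/t-\tilde\ell_0\|_n^2\to P_0(\dot\ell-\tilde\ell_0)^2$, and this limit can be made arbitrarily small. It follows that
$$s_0(g,\varphi)_n=\bar s+o_P(1)\ge s_0+\kappa\bar b-o_P(1).$$
The Cauchy–Schwarz inequality gives $(g,\varphi)_n\le1+o_P(1)$. Hence $\kappa\bar b$, $\bar s-s_0$ and $\|g-\varphi\|_n$ are all $o_P(1)$, which proves (29).

*Case* (ii). Take $s_k=s_0$. We have $P_{0,i}f_p^2\le4H^2(p_i,p_{0,i})$ and $B\ge1$, so (23) gives
$$|(P_i-P_{0,i})(g_i-\varphi)|\le P_{0,i}(g_i-\varphi)^2+3BH^2(p_i,p_{0,i}).$$
Combining this with (27) and $20B\le A/8$, we obtain
$$b_k\le2\langle P_{0,i}(g_i-\varphi)^2\rangle_k+40Bd_k+14BR_k.$$
Thus $E\bar b\lesssim\rho_n$. Since $(\rho_n/n)^{1/2}\le\rho_n$, (29) follows.

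We now treat the two cases together. The difference $S-\sum_i\varphi(X_i)$ is a sum of martingale differences with predictable variance at most $n\|g-\varphi\|_n^2$. By (29) and Lenglart's inequality, both
$$S/n-\mathbb P_n\varphi\qquad\text{and}\qquad n^{-1}\Big[\sum_i\{g_i(Y_i)-\varphi(X_i)\}^2\Big]^{1/2}$$
are negligible. Now (26) shows that $r_n^-$ is bounded below, and $r_n^+$ is bounded above, by a negligible term.

For the opposite inequalities, evaluate the statistics at $\eta_0$. By E2,
$$T_n^\pm(\theta_0+t)\le\pm S+U^\pm-t\sum_iw_i^\pm(Y_i)\dot\ell_0(X_i)+\frac32At^2\sum_iF(X_i).$$
We have $\mathbb P_n\dot\ell_0=O_P(n^{-1/2})$ and $\mathbb P_n\varphi\dot\ell_0=s_0+O_P(n^{-1/2})$. Use the Cauchy–Schwarz inequality to replace $g_i$ by $\varphi$ in the middle sum. For each fixed $x$, this shows that
$$n^{-1}T_n^\pm(\theta_0+t)\le\pm(\mathbb P_n\varphi-s_0t)+\text{a negligible term},$$
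uniformly for $|t|\le x/\sqrt n$. Since $\mathbb P_n\varphi=O_P(n^{-1/2})$, with probability tending to one each set in (10) contains a point at negligible distance from the corresponding leading expression in (19). This completes the proof. $\square$

PROOF OF THEOREM 5. There are no covariates. Let $Y=(Y^{(0)},Y^{(1)},\ldots)$ be a sequence of signs, and let $\mu$ be the fair product measure. Put $u_j=\frac12(1+\log j)^{-r/(1-2r)}$ for $j\ge1$. For $|\theta|\le1/4$, define
$$p_{\theta,j}=\{1+(\theta+u_j^2)Y^{(0)}\}\{1+u_jY^{(j)}\},\qquad p_{\theta,\infty}=1+\theta Y^{(0)},$$
and set $u_\infty=0$. Let $J=\lceil\exp(n^{1-2r})\rceil$. The nuisance parameter $j$ ranges over $\{1,2,\ldots,\infty\}$ if $r\ge1/4$, and over $\{1,\ldots,J,\infty\}$ otherwise. The truth is $p_0=p_{0,\infty}=1$.

Take $\tilde\ell_0=Y^{(0)}$. Then $P\tilde\ell_0-\theta=u_j^2\lesssim h^2(p)$, which gives E1. Conditions E2 and E3 hold along the path $p_{t,\infty}$.

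We next bound the complexity. The function $f_p$ is a linear combination of the orthonormal functions $1$, $Y^{(0)}$, $Y^{(j)}$ and $Y^{(0)}Y^{(j)}$. The first two coefficients have modulus at most $2h(p)$, and the last two at most $2u_j$. Let $\Xi$ be the smallest number such that, for every $j$, the Rademacher averages of the last two functions have modulus at most $\Xi\{(1+\log j)/m\}^{1/2}$. By Hoeffding's inequality and a union bound, $E\Xi^2$ is bounded in $m$. Since $u_j(1+\log j)^{1/2}$ is a constant multiple of $u_j^{2-1/(2r)}$, there is a $c'>0$ with
$$\mathcal R(m)\lesssim m^{-1}+E\sup_{j<\infty}\big\{\Xi m^{-1/2}u_j^{2-1/(2r)}-c'u_j^2\big\}_+,$$
where $j$ runs through the values in the model.

For $r\ge1/4$, the supremum is at most a multiple of $(\Xi m^{-1/2})^{4r}$. For $r<1/4$, it is at most a multiple of $\Xi m^{-1/2}n^{1/2-2r}$, because $u_J$ is of order $n^{-r}$. The likelihood ratios are bounded away from zero and infinity, so Lemma 1(iv) applies. In both cases $\rho_n\lesssim n^{-2r}$.

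Now put $a=-y/\sqrt n$. Let $\bar P$ be the uniform mixture of the $n$-fold products of $p_{a-u_j^2,\,j}$ over $J/2<j\le J$. These densities belong to the model for large $n$, and each has parameter at most $a-u_J^2$. Validity gives
$$\bar P(L_n>a-u_J^2)\le\alpha.$$
For these $j$ we have $nu_j^2\le n^{1-2r}/4$. By independence of the coordinates, the chi-square divergence of $\bar P$ from the $n$-fold product of $p_{a,\infty}$ is at most
$$\frac2J\exp(n^{1-2r}/4)\le2\exp(-3n^{1-2r}/4).$$
Thus $\{L_n>a-u_J^2\}$ defines a test of $p_{a,\infty}$ with level $\alpha+O(1/n)$.

The most powerful such test against $p_0$ rejects for large values of $\sum_iY_i^{(0)}$. By the Berry–Esseen inequality, its power is at most $1-\Phi(z_{1-\alpha}-y)+O(n^{-1/2})$. Since $u_J^2\ge cn^{-2r}$ for some $c>0$, (20) follows. $\square$

PROOF OF LEMMA 1. Let $W(\epsilon)=\sup_{h(p)\le\epsilon}|m^{-1}\sum_ie_if_p(X_i)|$, and recall that $P_0f_p^2\le4h^2(p)\le8$. The variance bound for suprema of bounded empirical processes ([4], Theorem 11.10) gives
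$$\operatorname{Var}W(\epsilon)\lesssim\{\epsilon^2+EW(\epsilon)\}/m.$$
We also use $(x-t)_+\le x^2/t$ for $t>0$.

(i) For every $\epsilon>0$,
$$\mathcal R(m)\le EW(\epsilon)+32\epsilon^{-2}EW(\sqrt2)^2.$$
For a Donsker class the second term is $O(1/m)$, and $\limsup_m\sqrt m\,EW(\epsilon)\to0$ as $\epsilon\to0$ ([25], Corollary 2.3.12).

(ii) Let $\epsilon_j=2^jm^{-1/(2+\nu)}$. Lemma 3.4.2 of [25] and the variance bound give $EW(\epsilon)^2\lesssim\epsilon^{2-\nu}/m$ for $\epsilon\ge\epsilon_0$. Splitting the model into the shells $\epsilon_{j-1}<h(p)\le\epsilon_j$, we obtain
$$\mathcal R(m)\le EW(\epsilon_0)+32\sum_{j\ge1}\frac{EW(\epsilon_j)^2}{\epsilon_{j-1}^2}\lesssim\epsilon_0^2.$$

(iii) Dudley's entropy integral, truncated at $m^{-1/\nu}$, gives $EW(\sqrt2)\lesssim m^{-1/\nu}$.

(iv) For $p=\hat q_m$ we have
$$0\le\mathbb P_m\log(p/p_0)\le\mathbb P_mf_p=(\mathbb P_m-P_0)f_p-h^2(p).$$
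Symmetrization then gives $(15/16)Eh^2(\hat q_m)\le2\mathcal R(m)$. When $p_0/p$ is uniformly bounded, the Kullback–Leibler divergence is at most a constant times $h^2(p)$. $\square$

PROOF OF LEMMAS 2 AND 3. In both examples, $\pi_0$, $1-\pi_0$, $|\dot\Psi|$ and $v$ are bounded away from zero and infinity. Thus $\ell^*$ is bounded and $I^*$ is positive definite. Put
$$d^2=\|\beta-\beta_0\|^2+E(\psi-\psi_0)^2(V).$$
The function $\Psi$ has bounded second derivatives in its first two arguments, and $E(\tilde av\mid V)=0$. Taylor expansion gives
$$P\ell^*=E\big[\tilde av\{a^T(\beta-\beta_0)+(\psi-\psi_0)(V)\}\big]+O(d^2)=I^*(\beta-\beta_0)+O(d^2).$$

For E1 it remains to show that $d^2\lesssim h^2(p)$. We have $h^2(p)\gtrsim E(\pi-\pi_0)^2$. Up to a constant, the latter is at least
$$E\{\Lambda(C)-e^{(\beta_0-\beta)^TW}\Lambda_0(C)\}^2\quad\text{or}\quad E\{(\beta-\beta_0)^TW+(\psi-\psi_0)(V)\}^2$$
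in Example 1 or 2, respectively. Each mean square dominates the corresponding expected conditional variance given $V$. This variance is at least a multiple of $\|\beta-\beta_0\|^2$; in Example 1 we use $\Lambda_0(C)\ge1/M$ and the fact that the exponential is bi-Lipschitz on bounded sets. The triangle inequality then bounds $E(\psi-\psi_0)^2(V)$. This argument also covers the Hölder ball.

The class $\{f_p\}$ is uniformly bounded. In Example 1, $f_p$ is pointwise Lipschitz in $(\beta,\sqrt\Lambda)$. Bounded monotone functions have bracketing exponent $\nu=1$ under every distribution ([25], Theorem 2.7.5). In Example 2, $f_p$ is pointwise Lipschitz in $(\beta,\psi)$. The entropy exponent in the uniform norm is $1/2$ for the Sobolev ball, by the Birman–Solomjak bound quoted as (37) in [7]. It is $l/\tau$ for the Hölder ball ([25], Theorem 2.7.1). Lemma 1 now gives the stated rates.

Condition E2 follows from Taylor expansion in $\beta_1$. For E3, let $b$ be $\tilde I_0$ times the first column of $I^{*-1}$, so that $b_1=1$. For bounded $u$, the path $(\beta_0+tb,\psi_0+tu)$ has score
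$$\{b^Ta+u(V)\}\frac{\dot\Psi\,(\delta-\pi_0)}{\pi_0(1-\pi_0)}.$$
It therefore suffices that the directions $u$ for which this path stays in the model are dense in $L_2$ of the law of $V$. In Example 2 they include all polynomials. In Example 1 they include all $u_*\circ\Lambda_0$, where $u_*$ is Lipschitz with compact support in $(0,M)$. These are dense because $\Lambda_0$ is injective on the support of $C$ and $0<\Lambda_0(C)<M$ almost surely. $\square$
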